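# Downscaling the in-degrees of noisy networks can preserve the entire finite-time law of their activity, down to a limit that is sharp for sparse random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuronal networks are usually simulated with fewer synapses than the tissue they describe. Mean-field theory predicts that mean activities and averaged pairwise correlations survive this reduction if the external noise can be lowered enough to compensate. Finer statistics have been expected to be lost sooner. We show that they need not be.

We consider discrete-time networks with additive synapses, independent Gaussian drive, and arbitrary wiring and neuron model. Synapses are removed at random, and each neuron's input is generated by an explicit causal rule that reads only the remaining ones. If single synapses are weak and a second-order condition on the inputs holds, the joint law of all spikes and inputs, averaged over the random removal, is preserved in total variation. For $N$ neurons with weights of order $K^{-1/2}$, and with noise and retained fractions bounded below, the error over $T\le cK^{1/4}$ steps is at most $3Ne^{-c(K/T)^{1/3}}$ plus the probability that the condition fails.

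For sparse balanced random networks of binary or integrate-and-fire neurons, with in-degrees of order $K$, fixed $T$ and $\log K\ll\log N\ll K^{1/3}$, the condition gives an exact threshold for the in-degree. Above it, the distance to the full-scale law can be made to tend to zero. Below it, the distance tends to one for every rewiring of the same neurons and every neuron model with private randomness. For one population whose internal and external fluctuations have the same temporal shape, the threshold is the variance ratio found by van Albada, Helias and Diesmann.

## 1 Introduction

Synapses dominate the cost of simulating a neuronal network, so modelers commonly reduce the number $K$ of synapses per neuron, the in-degree. What such a model says about the original network depends on which features of the activity survive the reduction.

Van Albada, Helias and Diesmann [1] studied this question for mean activities and population-averaged pairwise correlations in random networks. Using the diffusion approximation and linear response theory, they argued that the effective connectivity must generally be kept fixed. Retaining a fraction $\kappa$ of the synapses then calls for weights larger by a factor $1/\kappa$. This raises the variance $\sigma_{\rm int}^2$ of the recurrent input, and the external variance $\sigma_{\rm ext}^2$ must be lowered in return. The procedure ends at

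$$\kappa_{\min}=\frac{\sigma_{\rm int}^2}{\sigma_{\rm int}^2+\sigma_{\rm ext}^2}.\tag{1}$$

They considered it even less likely that higher-order statistics could be preserved.

A modeler, however, wants the reduced network to stand in for the original under any analysis, including analyses of spike patterns, transients and single neurons. The corresponding criterion is the total variation distance $d_{\rm TV}$ between the laws of the complete activity. It is the largest difference between the probabilities that the two networks assign to any event.

Earlier reductions of neuronal networks address weaker criteria. The scaling $J\propto1/\sqrt K$ of the weights [2] keeps the input variance fixed and has been tested in simulations for rates and irregularity [3]. Removing synapses at random and dividing the remaining weights by their retention probabilities, an idea from graph sparsification [4], approximately preserves the spectrum of symmetric, diagonally dominant networks [5]. It also performs well in trained nonlinear asymmetric networks, to which those guarantees do not extend [6].

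Here we prove two results in total variation.

- **Preserving the law.** In a discrete-time network with additive weak synapses and independent Gaussian drive, a matrix version of (1) suffices to preserve the entire law over a finite time window. The law of the reduced network includes the random choice of its synapses, and the number of neurons is unchanged.
- **Sharpness.** In sparse balanced random networks observed for a fixed number of steps, this condition gives the smallest possible in-degree. This remains so if the reduced network may be rewired and may use any neuron model, provided its neurons share no randomness.

The construction draws on ideas from other fields. Absorbing subsampling error into the noise that an algorithm needs anyway is familiar from Monte Carlo methods [7, 8]. Signed inverses of random erasure are used in population recovery [9]. Lou, Bresler and Pananjady [10] obtain reductions between statistical models by taking the positive part of a signed kernel. What we add is that Gaussian smoothing makes the signed inverse almost positive all the way down to the variance limit, that this can be used causally inside a recurrent network, and that the limit is optimal.

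We introduce the mechanism in **"Negative variance undoes pruning: a simple example"** and state the first result in **"Law-preserving scaling: the general case"**. **"Limit to law-preserving scaling"** contains the sharp threshold, which **"Relation to the variance limit"** compares with (1). All proofs are in the Methods.

## 2 Results

### 2.1 Negative variance undoes pruning: a simple example

Consider one neuron at one time step. Its input is $\sum_jv_j+\xi$, where $v_j$ is the contribution of synapse $j$ and $\xi$ is Gaussian with variance $\sigma_{\rm ext}^2$. Retain each synapse independently with probability $\kappa$.

Suppose that a retained synapse could transmit with "probability" $1/\kappa$ and fail with "probability" $1-1/\kappa$. The failures would then cancel the removals exactly, since for point masses

$$(1-\kappa)\,\delta_0+\kappa\left[\tfrac1\kappa\,\delta_{v_j}+\left(1-\tfrac1\kappa\right)\delta_0\right]=\delta_{v_j}.\tag{2}$$

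The signed measure in brackets has mean $v_j/\kappa$ and negative variance $-(1-\kappa)v_j^2/\kappa^2$, so it cannot be sampled.

The neuron, however, only needs the sum of all its inputs and the noise. With $\sigma_{\rm int}^2=\sum_jv_j^2$, the variance of this sum given the retained set is on average

$$\sigma_{\rm ext}^2-(1/\kappa-1)\,\sigma_{\rm int}^2.$$

This is positive exactly when $\kappa>\kappa_{\min}$. We will show that, for weak synapses, positive variance already makes the negative part of the signed density negligible. Identity (2) then restores statistics of all orders at once.

### 2.2 Law-preserving scaling: the general case

**Full-scale network.** Neuron $i\in\{1,\dots,N\}$ has output $x_i(t)\in\{0,1\}$, presynaptic set $\partial i$ and total input

$$y_i(t)=\mu_i(t)+\sum_{j\in\partial i}v_{ij}(t)+\xi_i(t).\tag{3}$$

The drive $\mu_i(t)$ is prescribed. The synaptic signal $v_{ij}(t)$ is any function of the outputs of $i$ and $j$ before time $t$, which allows delays, synaptic filtering and spike-timing-dependent plasticity. The standard example is

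$$v_{ij}(t)=J_{ij}\,[x_j(t-1)-m_j(t-1)],\tag{4}$$

where $m_j$ is a deterministic reference, usually the mean activity, whose contribution is included in $\mu_i$.

The output $x_i(t)$ is drawn, independently across neurons, from any distribution that depends on $y_i(1),\dots,y_i(t)$ and on the neuron's own past outputs. Initial data may have any law and are independent of the noise.

Time consists of $n$ epochs of $T$ steps. Within an epoch, $y_i,\mu_i,v_{ij},\xi_i$ are vectors in $\mathbb R^T$, and $\xi_i$ is centered Gaussian with positive definite covariance $\Sigma_i$. The noise is independent across neurons and epochs. The main case is $n=1$, which allows arbitrary temporal correlations of the noise.

**Downscaled network.** At the start of each epoch, retain each synapse independently with probability $\kappa_{ij}\in(0,1]$. For $n=1$ the wiring is thus fixed throughout the run.

Let $S$ be the retained set of a neuron, whose index we suppress. Write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and define the signed density

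$$\nu_S=\varphi_\Sigma(\cdot-\mu)*\mathop{\ast}_{j\in S}\left[\tfrac1{\kappa_j}\delta_{v_j}+\left(1-\tfrac1{\kappa_j}\right)\delta_0\right]\tag{5}$$

on $\mathbb R^T$. Its marginal $\nu_S^t$ on the first $t$ coordinates involves only the signals of retained synapses up to time $t$.

Given the earlier inputs $y_{<t}$, draw $y(t)$ with density proportional to the positive part

$$y'\mapsto\max\{\nu_S^t(y_{<t},y'),\,0\}.\tag{6}$$

This is well defined, because $\int\nu_S^t(y_{<t},y')\,dy'=\nu_S^{t-1}(y_{<t})$ is almost surely positive by induction, starting from $\nu_S^0=1$. The neuron model and the initial law are unchanged.

Let $P$ and $P'$ be the joint laws of all $x_i(t)$ and $y_i(t)$ in the full-scale and downscaled networks, with $P'$ averaged over the retained sets. We write $A\preceq B$ if $B-A$ is positive semidefinite.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $\lambda\ge T$, and let $\mathcal E$ be the event that, for every neuron $i$ and every epoch,*

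$$\sum_{j\in\partial i}\left(\frac1{\kappa_{ij}}-1\right)v_{ij}v_{ij}^\top\preceq(1-\delta)\,\Sigma_i,\tag{7}$$

$$\kappa_{ij}^{-1}\,\big|\Sigma_i^{-1/2}v_{ij}\big|\le c_\delta\,\lambda^{-3/2}\quad\text{whenever }\kappa_{ij}<1.\tag{8}$$

*Then*

$$d_{\rm TV}(P,P')\le P(\mathcal E^c)+3nNe^{-\lambda}.$$

Condition (7) says that the external noise covers the covariance added by pruning. Condition (8) says that each prunable synapse remains weak after rescaling. Both are checked in the full-scale network alone. Neither stationarity nor dynamical stability is assumed.

Three special cases show the scope of the bound.

*Fixed wiring.* Let $n=1$ and $|v_{ij}(t)|=O(K^{-1/2})$, with the $\Sigma_i$ and $\kappa_{ij}$ bounded below. Then (8) holds with $\lambda=c(K/T)^{1/3}$, and $\lambda\ge T$ for $T$ up to a constant times $K^{1/4}$.

*Wiring redrawn at every step.* Let $T=1$, with white noise of variance $\sigma_{\rm ext}^2$ and weights $O(K^{-1/2})$. Choose $m_j=1/2$ in (4), and suppose that $\sum_jJ_{ij}^2/4\le s^2$ for all $i$. For any fixed $\kappa>s^2/(s^2+\sigma_{\rm ext}^2)$, the event $\mathcal E$ is certain for small $\delta$ and $\lambda=cK^{1/3}$. The law is then preserved for every such weight matrix, whatever its activity, as long as $\log(nN)=o(K^{1/3})$.

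*Weak coupling.* Let the in-degrees be at most $K$ and $|v_{ij}(t)|=O(1/K)$, with $n=1$, $T$ fixed and $\Sigma_i$ bounded below. For $\kappa=K'/K$, the left sides of (7) and (8) are $O(1/K')$. Taking $\lambda=2\log N$ shows that an expected in-degree $K'=O((\log N)^{3/2})$ gives error at most $3/N$ for large $N$, however large $K$ is.

Rule (6) refines the scaling of [1]. Lemma 2 below shows that $\nu_S$ is close to the Gaussian with

$$\text{mean }\ \mu+\sum_{j\in S}\frac{v_j}{\kappa_j},\qquad\text{covariance }\ \Sigma-\sum_{j\in S}\frac{1-\kappa_j}{\kappa_j^2}\,v_jv_j^\top .$$

To leading order, weights are divided by $\kappa_j$ and the external noise is reduced. The remaining corrections make the error per neuron small enough to be summed over the whole network.

### 2.3 Limit to law-preserving scaling

**Sparse balanced random networks.** Fix $T$, take $n=1$, and divide the neurons into finitely many populations in fixed proportions. Each neuron in population $\alpha$ independently chooses $\lfloor k_{\alpha\beta}K\rfloor$ distinct other neurons uniformly from population $\beta$ as inputs. The signals are given by (4), with weights $\hat J_{\alpha\beta}/\sqrt K\ne0$. Sums over $\beta$ run over the populations with $k_{\alpha\beta}>0$.

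The constants $k_{\alpha\beta}$ and $\hat J_{\alpha\beta}$, the drive $\mu_\alpha(t)$ and the noise covariance $\Sigma_\alpha$ do not depend on $K$. The initial outputs $x_i(0)$ are independent, with fixed population-specific means in $(0,1)$. Each population uses one of two neuron models.

- A *binary neuron* is updated at each step with a fixed positive probability. On an update, its state indicates whether $y(t)$ exceeds a threshold.
- A *leaky integrate-and-fire neuron* has potential $V(t)=\rho V(t-1)+y(t)$ with $V(0)=0$. It spikes and is reset when $V$ reaches a threshold.

The reference $m_\beta(t)$ is the mean activity in the loop-free network with these parameters, in which all inputs to a neuron are independent, as in [11]. It is defined recursively in $t$. The deterministic part of the external drive therefore balances the mean recurrent input and holds the mean total input at $\mu_\alpha(t)$.

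In the loop-free network, the covariance matrix of $(x(0),\dots,x(T-1))$ for population $\beta$ converges as $K\to\infty$ to a positive definite matrix $C_\beta$ (see **"Structure of the sparse networks"**). The internal input covariances are $Q_{\alpha\beta}=k_{\alpha\beta}\hat J_{\alpha\beta}^2C_\beta$. Define

$$k_\alpha^*=\min\Big\{\sum_\beta\kappa_\beta k_{\alpha\beta}\ :\ 0<\kappa_\beta\le1,\ \ \sum_\beta\Big(\frac1{\kappa_\beta}-1\Big)Q_{\alpha\beta}\preceq\Sigma_\alpha\Big\}.\tag{9}$$

**Reduced networks.** A *reduced network with in-degrees $k'_\alpha K$* has the same neurons, each with a random seed, and the seeds are independent. The seed of neuron $i$ in population $\alpha$ determines a set $S_i$ of at most $k'_\alpha K$ other neurons, anywhere in the network. The output $x_i(t)$ is an arbitrary function of the seed and of the outputs of $S_i$ before time $t$. The seed distributions and the functions may depend on $i$ and on the entire full-scale wiring.

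Independence of the seeds corresponds to the independent external inputs of [1]. Some restriction of this kind is necessary, since neurons with a common seed could replay a full-scale simulation without any synapses.

**Theorem 2.** *In the networks just defined, let $K\to\infty$ with $\log N/\log K\to\infty$ and $\log N=o(K^{1/3})$, and fix numbers $k'_\alpha\ge0$. The following statements hold uniformly on a set of full-scale wirings whose probability tends to one. Distances refer to the joint law of all outputs at times $0,\dots,T$.*

*(a) If $k'_\alpha>k^*_\alpha$ for all $\alpha$, some reduced network is within total variation distance $e^{-cK^{1/3}}$ of the full-scale network, for a constant $c>0$ and all large $K$.*

*(b) If $k'_\alpha<k^*_\alpha$ for some $\alpha$, the infimum of the total variation distance over all reduced networks tends to one.*

### 2.4 Relation to the variance limit

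For a single population, (9) gives the minimal retained fraction

$$\kappa^*=\max_{u\ne0}\frac{u\cdot Qu}{u\cdot(Q+\Sigma)u}.\tag{10}$$

If $Q$ and $\Sigma$ are proportional, this is exactly (1). Proportionality holds for $T=1$, and whenever the drive has the same temporal correlations as the recurrent input. In general, taking $u$ to be a coordinate vector shows that $\kappa^*$ is at least the variance ratio at each time. The limit is set by the temporal mode in which the external noise is relatively weakest.

With several populations, uniform pruning can be far from optimal. Suppose that $C_\beta=a_\beta\Gamma$ and $\Sigma_\alpha=\sigma_{\rm ext}^2\Gamma$ for a common matrix $\Gamma$. The constraint in (9) is then scalar, and a Lagrange multiplier gives

$$\kappa_\beta=\min\{1,\ \text{const}\cdot|\hat J_{\alpha\beta}|\sqrt{a_\beta}\}.$$

For example, let 80% of the inputs be excitatory, let inhibitory weights be five times as strong, and take equal $a_\beta$ and $\sigma_{\rm ext}^2=\sigma_{\rm int}^2$. Uniform pruning stops at 50% of the synapses. The threshold (9) is $(0.8+0.2\cdot5)^2/[2(0.8+0.2\cdot25)]\approx28\%$.

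## 3 Discussion

Our main findings are:

i) In discrete-time networks with weak additive synapses and independent Gaussian drive, a second-order condition suffices to preserve the entire finite-time law of the activity under random pruning. The wiring and the neuron model are arbitrary.

ii) In sparse balanced random networks over a fixed window, the same condition gives a sharp threshold. Neither rewiring nor a different neuron model can lower it.

iii) For one such population with proportional input covariances, the threshold is (1). The noise that [1] requires for averaged pairwise correlations is thus exactly the noise required for all statistics together.

The law $P'$ includes the random choice of synapses, so it describes one run of a freshly pruned network. Typical behavior carries over to fixed prunings. If an event has full-scale probability at most $\eta$ and $d_{\rm TV}(P,P')\le\eta$, Markov's inequality shows that its probability is at most $\sqrt{2\eta}$ for all but a fraction $\sqrt{2\eta}$ of the prunings. We do not claim that a fixed pruning reproduces the covariance of an individual pair whose synapse was removed.

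The results count the synapses that a neuron reads. They do not bound the cost of sampling from (6), and the constants have not been optimized for cortical in-degrees. The converse concerns the full law, so coarser statistics may survive stronger reductions. We have not determined the optimal time window for fixed wiring, the threshold in densely connected networks, or the extension to Poisson drive.

## 4 Methods

### 4.1 Notation and standard inequalities

The product $z\cdot w$ is bilinear also for complex vectors, $|\cdot|$ is the Euclidean norm, and $\varphi=\varphi_I$. Besides the inequalities of Hoeffding and Chernoff, we use two tail bounds.

- *Matrix Bernstein inequality* [12]. Let $Z_j$ be independent centered symmetric $d\times d$ matrices with $\|Z_j\|\le R$ and $\|\sum_j\mathbb EZ_j^2\|\le\sigma^2$. The largest eigenvalue of $\sum_jZ_j$ exceeds $u>0$ with probability at most $d\exp[-u^2/(2\sigma^2+2Ru/3)]$.
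- *Gaussian norm* [13]. A standard Gaussian vector $\xi$ in dimension $T\le\lambda$ satisfies $\Pr(|\xi|^2>5\lambda)\le e^{-\lambda}$.

In Sections 4.2 and 4.3 we consider one neuron and one epoch, and treat the $v_j$ as fixed vectors. We subtract from $y$ both $\mu$ and the signals with $\kappa_j=1$, and then apply the inverse Cholesky factor of $\Sigma$. This change of variables is lower triangular, so it commutes with taking the marginals $\nu_S^t$ and with rule (6). We may therefore assume $\mu=0$ and $\Sigma=I$. Put

$$w_j=\frac{v_j}{\kappa_j},\qquad h=\sum_jv_j,\qquad h_S=\sum_{j\in S}w_j,\qquad D_S=\sum_{j\in S}(1-\kappa_j)\,w_jw_j^\top .$$

Then $\mathbb E_Sh_S=h$, and conditions (7) and (8) become

$$D:=\mathbb E_SD_S=\sum_j\kappa_j(1-\kappa_j)\,w_jw_j^\top\preceq(1-\delta)I,\qquad|w_j|\le\varepsilon\le c_\delta\lambda^{-3/2}.\tag{11}$$

### 4.2 The signed density is nearly Gaussian

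The Laplace transform of $\nu_S$ is

$$F_S(z)=e^{z\cdot z/2}\prod_{j\in S}g_{\kappa_j}(z\cdot w_j),\qquad g_\kappa(u)=1+\frac{e^{\kappa u}-1}{\kappa}.$$

Since $\nu_S$ is a finite linear combination of Gaussians, in dimension $t$ and for every real vector $s$ we have

$$\nu_S(y)=(2\pi)^{-t}\int F_S(z)\,e^{-z\cdot y}\,d\omega,\qquad z=s+\mathrm i\omega.\tag{12}$$

**Lemma 1.** *Let $0<\kappa\le1$ and $g=g_\kappa$. For complex $u$ with $|u|\le1/4$,*

$$\left|\log g(u)-u+\tfrac12(1-\kappa)u^2\right|\le2(1-\kappa)|u|^3.$$

*For real $a,b$ with $|a|\le1/4$,*

$$|g(a+\mathrm ib)|\le g(a)\exp\left[\tfrac12(1-\kappa)(1+12|a|)\,b^2\right].$$

*Proof.* On $|u|\le1/4$ we have $|g-1|\le e^{1/4}-1<0.285$. Direct differentiation gives $(\log g)'(0)=1$ and

$$(\log g)''=-(1-\kappa)\,e^{\kappa u}/g^2.$$

The function $e^{\kappa u}/g^2$ equals $1$ at $0$. Its derivative $\kappa e^{\kappa u}/g^2-2e^{2\kappa u}/g^3$ has modulus below $12$ on the disk. Taylor's theorem gives the first claim.

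For the second, note that

$$|g(a+\mathrm ib)|^2=g(a)^2+\frac{2(1-\kappa)}{\kappa^2}e^{\kappa a}(1-\cos\kappa b)\le g(a)^2\Big[1+(1-\kappa)\frac{e^{\kappa a}}{g(a)^2}\,b^2\Big],$$

and use $e^{\kappa a}/g(a)^2\le1+12|a|$. ∎

**Lemma 2.** *Let $A\ge1$, let the dimension satisfy $1\le t\le\lambda$, and suppose that $H:=I-D_S\succeq\frac\delta2I$ and $|w_j|\le\varepsilon$. If $\varepsilon\lambda^{3/2}$ is small enough in terms of $A$ and $\delta$, then for $|y-h_S|\le A\sqrt\lambda$,*

$$\left|\frac{\nu_S(y)}{\varphi_H(y-h_S)}-1\right|\le C_{A,\delta}\,\varepsilon\lambda^{3/2}+e^{-2\lambda}\le\frac12,\tag{13}$$

*and for $|y-h_S|>A\sqrt\lambda$,*

$$|\nu_S(y)|\le2\,(2\pi)^{-t/2}(4/\delta)^{t/2}\exp\left(-\tfrac12A\sqrt\lambda\,|y-h_S|\right).\tag{14}$$

*Proof.* We use only vectors $s$ with $|s|\le(2A/\delta)\sqrt\lambda$. Put $F_0(z)=\exp(z\cdot h_S+z\cdot Hz/2)$. Since $D_S\preceq I$, we have $\sum_{j\in S}(1-\kappa_j)|z\cdot w_j|^2\le|z|^2$. The first part of Lemma 1 therefore gives

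$$F_S(z)=F_0(z)\,e^{\varrho(z)},\qquad|\varrho(z)|\le2\varepsilon|z|^3\quad\text{if }\varepsilon|z|\le\tfrac14.\tag{15}$$

In particular, $0<F_S(s)\le2F_0(s)$. We may also assume $12\varepsilon|s|\le\delta/4$. The second part of Lemma 1 then gives, for every $\omega$,

$$|F_S(s+\mathrm i\omega)|\le F_S(s)\,e^{-|\omega|^2/2+(1+\delta/4)\,\omega\cdot D_S\omega/2}\le2F_0(s)\,e^{-\delta|\omega|^2/8}.\tag{16}$$

Inserting (16) into (12) and using $H\preceq I$ yields

$$|\nu_S(y)|\le2(2\pi)^{-t/2}(4/\delta)^{t/2}\,e^{|s|^2/2-s\cdot(y-h_S)}.$$

Choosing $s$ of length $A\sqrt\lambda$ in the direction of $y-h_S$ proves (14).

For (13), choose $s=H^{-1}(y-h_S)$. Then $F_0(z)e^{-z\cdot y}=e^{-s\cdot Hs/2-\omega\cdot H\omega/2}$, so

$$\frac{\nu_S(y)}{\varphi_H(y-h_S)}-1=\frac{\sqrt{\det H}}{(2\pi)^{t/2}}\int\Big(\frac{F_S(z)}{F_0(z)}-1\Big)e^{-\omega\cdot H\omega/2}\,d\omega .$$

By (16), the integrand has modulus at most $3e^{-\delta|\omega|^2/8}$. As $\det H\le1$, the region $|\omega|>B\sqrt\lambda$ contributes at most $3(8/\delta)^{t/2}e^{-\delta B^2\lambda/16}$. This is at most $e^{-2\lambda}$ for a suitable $B=B(\delta)$. On the remaining region, (15) gives $|F_S/F_0-1|\le C_{A,\delta}\,\varepsilon\lambda^{3/2}$. ∎

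### 4.3 Input law of a single neuron

Let $q_S(y)$ be the product over $t=1,\dots,T$ of the normalized densities (6).

**Lemma 3.** *If $c_\delta$ is small enough, $T\le\lambda$ and (11) holds, then*

$$\mathbb E_S\,q_S(y)\ge(1-2e^{-\lambda})\,\varphi(y-h)\qquad\text{whenever }|y-h|^2\le5\lambda.$$

*Proof.* The constants $A_1,A_2,A_3,A$ below depend only on $\delta$ and are chosen in that order. The constant $c_\delta$ is chosen last.

*Step 1: first two moments of $\nu_S(y)$.* By (2) and independence, $\mathbb E_S\nu_S(y)=\varphi(y-h)$.

Put $u_j=z\cdot w_j$. Let $G_j=g_{\kappa_j}(u_j)$ if $j\in S$, and $G_j=1$ otherwise. Then $\mathbb EG_j=e^{\kappa_ju_j}$ and

$$\mathbb E|G_j|^2=|e^{\kappa_ju_j}|^2\Big(1+\frac{1-\kappa_j}{\kappa_j}\,|1-e^{-\kappa_ju_j}|^2\Big)\le|e^{z\cdot v_j}|^2\exp\big[\kappa_j(1-\kappa_j)|u_j|^2e^{2\varepsilon|s|}\big].$$

Take $s=y-h$. For small $c_\delta$ we have $(1-\delta)e^{2\varepsilon|s|}\le1-\delta/2$. Independence and (11) give

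$$\Big(\mathbb E\Big|\prod_jG_j\Big|^2\Big)^{1/2}\le|e^{z\cdot h}|\;e^{(1-\delta/2)(|s|^2+|\omega|^2)/2}.$$

Moreover, $|e^{z\cdot z/2-z\cdot s}|=e^{-(|s|^2+|\omega|^2)/2}$. Minkowski's inequality applied to (12) yields

$$\big(\mathbb E_S\,\nu_S(y)^2\big)^{1/2}\le(2\pi)^{-T/2}(2/\delta)^{T/2}\le e^{A_1\lambda}\varphi(y-h),\tag{17}$$

with $A_1=\frac52+\frac12\log(2/\delta)$.

*Step 2: most retained sets are good.* Call $S$ good if $D_S\preceq(1-\delta/2)I$ and $|h_S-h|\le A_2\sqrt\lambda$.

Apply Bernstein's inequality to $D_S-D$ with $R=\sigma^2=\varepsilon^2$. The first requirement fails with probability at most $Te^{-\delta^2/(10\varepsilon^2)}$.

For a unit vector $u$, the scalar $u\cdot(h_S-h)$ is a sum of independent centered terms bounded by $\varepsilon$, with total variance $u\cdot Du\le1$. It exceeds $A_2\sqrt\lambda/2$ with probability at most $e^{-A_2^2\lambda/12}$. A $1/2$-net of the unit sphere with at most $5^T$ points shows that the second requirement fails with probability at most $5^Te^{-A_2^2\lambda/12}$.

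Since $\varepsilon^{-2}\ge\lambda/c_\delta^2$, taking $A_2$ large and $c_\delta$ small gives

$$\Pr(S\text{ is not good})\le e^{-2(A_1+1)\lambda}.\tag{18}$$

*Step 3: taking positive parts costs little.* Let $S$ be good, so that $|y-h_S|\le A_3\sqrt\lambda$ with $A_3=A_2+3$. Each marginal $\nu_S^t$ has the form (5) with truncated vectors, and these satisfy the hypotheses of Lemma 2. Apply that lemma with a constant $A\ge A_3$. By (13),

$$\nu_S^t(y_{\le t})\ge\tfrac12(2\pi)^{-t/2}e^{-A_3^2\lambda/\delta}\qquad(0\le t\le T).$$

Again by (13), $\nu_S^t(y_{<t},y')$ can be negative only where $(y_{<t},y')$ is farther than $A\sqrt\lambda$ from the truncation of $h_S$. There, (14) bounds its modulus by

$$2(2\pi)^{-t/2}(4/\delta)^{t/2}\,e^{-A^2\lambda/4}\,e^{-|y'-h_S(t)|/4}.$$

For large $A$, the integral of the negative part over $y'$ is therefore at most $e^{-2\lambda}\nu_S^{t-1}(y_{<t})$. The normalizing constant in (6) is thus at most $(1+e^{-2\lambda})\,\nu_S^{t-1}(y_{<t})$. The product over $t$ telescopes, giving

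$$q_S(y)\ge(1+e^{-2\lambda})^{-T}\nu_S(y)\ge(1-e^{-\lambda})\,\nu_S(y).$$

*Step 4: averaging.* By (17), (18) and the Cauchy–Schwarz inequality, the sets that are not good contribute at most $e^{-\lambda}\varphi(y-h)$ to $\mathbb E_S|\nu_S(y)|$. Since $q_S\ge0$ for every $S$,

$$\mathbb E_Sq_S(y)\ge(1-e^{-\lambda})\,\mathbb E_S\big[\nu_S(y)\mathbf 1_{S\text{ good}}\big]\ge(1-e^{-\lambda})^2\,\varphi(y-h).\qquad∎$$

### 4.4 From single neurons to the network: proof of Theorem 1

Condition on the initial data. Fix a complete history $(x,y)$ and evaluate all $v_{ij}$ along it. Multiplying conditional densities in time order shows that its full-scale density is

$$p(x,y)=r(x,y)\prod_{i,\ \text{epochs}}\varphi_{\Sigma_i}\Big(y_i-\mu_i-\sum_jv_{ij}\Big),$$

where $r$ is the product of the output probabilities of the neurons.

Given the retained sets, the downscaled density has the same factor $r$, with each Gaussian replaced by the corresponding $q_S$. This uses the causality of (6). The retained sets are independent, so averaging over them gives

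$$p'(x,y)=r(x,y)\prod_{i,\ \text{epochs}}\mathbb E_S\,q_S(y_i).$$

Lemma 3 is a pointwise inequality. It therefore applies even though feedback makes the $v_{ij}$ depend on earlier noise. It gives $p'\ge(1-2nNe^{-\lambda})\,p$ on all histories in $\mathcal E$ for which every noise vector $\xi_i=y_i-\mu_i-\sum_jv_{ij}$ satisfies $|\Sigma_i^{-1/2}\xi_i|^2\le5\lambda$.

Under $P$, the last requirement fails with probability at most $nNe^{-\lambda}$. The theorem follows from $d_{\rm TV}=\int(p-p')_+$ after averaging over the initial data. ∎

### 4.5 Structure of the sparse networks

Write $X_j=(x_j(0),\dots,x_j(T-1))$.

*Limit of the loop-free network.* Suppose that the laws of the outputs up to time $t-1$ converge as $K\to\infty$. The recurrent input up to time $t$ is a sum of independent centered vectors of size $O(K^{-1/2})$, so it converges to a Gaussian. Because of the external noise, the probability of any output pattern is a bounded continuous function of this input. Hence the output laws up to time $t$ converge, and by induction $C_\beta$ exists.

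The limiting total input has full support. In both neuron models, the limit law of $X_j$ therefore gives positive probability to the zero vector and to each coordinate vector. Thus $C_\beta$ is positive definite.

*A distinguished output pattern.* In both models there is a pattern $\pi\in\{0,1\}^{T+1}$ whose probability, given the input $y$, is almost everywhere equal to

$$\psi(y)=c_0\,\mathbf 1\{Ly<\vartheta\},\tag{19}$$

with $c_0>0$, $L$ invertible and the inequality read componentwise. For the binary neuron take $0,1,0,1,\dots$, which requires an update at every step and prescribes on which side of the threshold each $y(t)$ lies. For the integrate-and-fire neuron take the silent pattern, with $Ly$ the potential in the absence of resets.

*The graph.* Regard the wiring as an undirected multigraph. The *ball* of a neuron is the subgraph induced by the neurons within distance $2T$ of it. With probability tending to one:

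- (G1) All degrees are at most $CK$.
- (G2) Every ball contains at most one cycle.
- (G3) All but $o(N)$ balls are trees.

Property (G1) follows from Chernoff's bound and $\log N=o(K)$. For the others, note that any $m$ prescribed edges are all present with probability at most $(CK/N)^m$. A ball with two cycles contains a connected subgraph of bounded size with more edges than vertices, and the expected number of these is $K^{O(1)}/N\to0$. Likewise, a given ball contains a cycle with probability $K^{O(1)}/N$. Markov's inequality gives (G2) and (G3).

From now on the wiring satisfies (G1)–(G3).

The *seed* of a full-scale neuron consists of its initial output, its noise and its update times. Let $U_j$ be the set of neurons with a directed path of length at most $T-1$ to $j$, including $j$ itself. Then $X_j$ is a function of the seeds in $U_j$.

Deleting a neuron $i$ splits its ball into *branches*. Suppose that the branch of $j\in\partial i$ is a tree attached to $i$ only by the edge $j\to i$. Then $U_j$ lies in that branch and $X_j$ has the loop-free law. Inputs from distinct such branches are independent. By (G2), this covers all but at most two inputs of each neuron. It covers all of them if the ball is a tree.

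### 4.6 Above the threshold: proof of Theorem 2(a)

For each target population $\alpha$, let $\kappa$ attain (9), and define $\kappa'$ by

$$1/\kappa'_\beta-1=(1-2\delta)(1/\kappa_\beta-1).$$

Choose $\delta>0$ so small that $\sum_\beta\kappa'_\beta k_{\alpha\beta}<k'_\alpha$ for all $\alpha$, and prune with probabilities $\kappa'$.

Apart from at most two terms, the left side of (7) is a sum of independent matrices. All terms have entries $O(1/K)$, and the mean of the sum converges to a matrix $\preceq(1-2\delta)\Sigma_\alpha$. By Hoeffding's inequality, (7) fails for a given neuron with probability at most $e^{-cK}$. Condition (8) always holds with $\lambda=cK^{1/3}$.

A retained set has more than $k'_\alpha K$ elements with probability at most $e^{-cK}$. In that case, replace it by the empty set. The result is a reduced network, and by Theorem 1 its distance from the full-scale network is at most $2Ne^{-cK}+3Ne^{-cK^{1/3}}$. Since $\log N=o(K^{1/3})$, the claim follows. ∎

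### 4.7 A neuron with too few inputs

Fix a population with $k'<k^*$ and suppress its index $\alpha$. Let $X=(X_j)$ be the independent inputs of one of its neurons in the loop-free network. Let $p(X)$ be the conditional probability that the neuron emits the pattern $\pi$. Let $\mathcal J$ be the convex hull of all $[0,1]$-valued functions of $X$ that depend on at most $k'K$ of the $X_j$.

**Lemma 4.** *There is $\gamma>0$ such that $\mathbb E|f(X)-p(X)|\ge\gamma$ for all $f\in\mathcal J$ and all large $K$.*

The proof uses a log-convexity argument related to the Cramér–Rao bound. It compares how quickly $f$ and $p$ can respond to a small tilt of the input distribution.

*Proof.* Suppose that $\mathbb E|f-p|\to0$ along a sequence $K\to\infty$, with $f=f_K\in\mathcal J$.

*Step 1: tilting the inputs.* Let $\Lambda_\beta$ be the logarithmic moment generating function of a signal $v_j$ from population $\beta$. The signal is centered and of size $O(K^{-1/2})$, so

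$$k_\beta K\,\Lambda_\beta(s)\to\tfrac12\,s\cdot Q_\beta s.$$

For a fixed family $\theta=(\theta_\beta)$ of vectors, let $\mathbb E_\theta$ denote expectation after each input from $\beta$ is reweighted by $e^{\theta_\beta\cdot v_j-\Lambda_\beta(\theta_\beta)}$. The total weight has bounded second moment, so $\mathbb E_\theta|f-p|\to0$ by the Cauchy–Schwarz inequality.

Convergence of moment generating functions shows that, under the tilt, $\sum_jv_j$ tends to a Gaussian with mean $b(\theta)=\sum_\beta Q_\beta\theta_\beta$ and covariance $\sum_\beta Q_\beta$. With $\Xi=\Sigma+\sum_\beta Q_\beta$, it follows that

$$\mathbb E_\theta f\to\Psi(b(\theta)),\qquad\Psi(b)=\int\psi(y)\,\varphi_\Xi(y-\mu-b)\,dy>0.\tag{20}$$

*Step 2: a bound for functions of few inputs.* Choose an integer $\ell$ with $k'+\sum_\beta k_\beta/\ell<k^*$. Assign to each input set $S$ with $|S|\le k'K$ a *type* $\kappa$, where $\kappa_\beta$ is the smallest positive multiple of $1/\ell$ that is at least $|S\cap\beta|/(k_\beta K)$.

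All types lie in a fixed finite set, say of size $G$, whose members satisfy $\kappa_\beta\le1$ and $\sum_\beta\kappa_\beta k_\beta<k^*$. Each of them therefore violates the constraint in (9). Grouping the terms of the convex combination by type, write $f=\sum_\kappa f_\kappa$ with $f_\kappa\ge0$.

Let $\eta=(\eta_\beta)$ be a second family of vectors. The law of $(X_j)_{j\in S}$ under the tilt $\theta$ is the geometric mean of its laws under $\theta+\eta$ and $\theta-\eta$, multiplied by

$$\exp\sum_\beta|S\cap\beta|\left[\tfrac12\Lambda_\beta(\theta_\beta+\eta_\beta)+\tfrac12\Lambda_\beta(\theta_\beta-\eta_\beta)-\Lambda_\beta(\theta_\beta)\right].$$

The brackets are nonnegative by convexity. Uniformly over sets of type $\kappa$, this factor is thus at most $e^{a/2+o(1)}$, where $a=\sum_\beta\kappa_\beta\,\eta_\beta\cdot Q_\beta\eta_\beta$.

Apply the Cauchy–Schwarz inequality over both the inputs and the convex combination, and then use $f_\kappa\le f$ and (20). With $b_0=b(\theta)$ and $b=b(\eta)$, this gives

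$$\limsup\mathbb E_\theta f_\kappa\le e^{a/2}\sqrt{\Psi(b_0+b)\,\Psi(b_0-b)}.\tag{21}$$

*Step 3: choice of $\eta$ for each type.* Since $\kappa$ violates the constraint, some vector $u$ satisfies $\sum_\beta u\cdot Q_\beta u/\kappa_\beta>u\cdot\Xi u$. Take $\eta_\beta=u/\kappa_\beta$. Then $a=u\cdot b>u\cdot\Xi u$.

As $a^2\le(u\cdot\Xi u)(b\cdot\Xi^{-1}b)$, we obtain $b\cdot\Xi^{-1}b>a$. Both sides are quadratic in $u$, so we can enlarge $u$ until

$$e^{(a-b\cdot\Xi^{-1}b)/2}\le\frac1{4G}.\tag{22}$$

*Step 4: choice of one $\theta$ for all types.* Let $Y$ have density proportional to $\psi(y)\,\varphi_\Xi(y-\mu-b_0)$. Expanding the Gaussian exponent gives

$$\Psi(b_0+b)\,\Psi(b_0-b)=\Psi(b_0)^2\,e^{-b\cdot\Xi^{-1}b}\ \mathbb Ee^{b\cdot\Xi^{-1}Y}\ \mathbb Ee^{-b\cdot\Xi^{-1}Y}.\tag{23}$$

Take $b_0=R\,\Xi L^\top\mathbf 1$, where $\mathbf 1$ is the all-ones vector and $R>0$. This equals $b(\theta)$ for some $\theta$, because $\sum_\beta Q_\beta$ is invertible. By (19), the density of $Y$ is then proportional to

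$$\mathbf 1\{Ly<\vartheta\}\,e^{R\,\mathbf 1\cdot Ly}\,\varphi_\Xi(y-\mu).$$

Substitute $\tilde y=R(\vartheta-Ly)$. For every real vector $s$, the function $e^{s\cdot y}\varphi_\Xi(y-\mu)$ is bounded and continuous, so dominated convergence gives

$$\mathbb Ee^{s\cdot Y}\to e^{s\cdot L^{-1}\vartheta}\qquad(R\to\infty).$$

The product of the two expectations in (23) therefore tends to $1$. Fix $R$ so that it is at most $4$ for each of the $G$ types.

Equations (21)–(23) now give $\limsup\mathbb E_\theta f_\kappa\le\Psi(b_0)/(2G)$. Summing over types and using (20) yields $\Psi(b_0)\le\Psi(b_0)/2$, a contradiction. ∎

### 4.8 Below the threshold: proof of Theorem 2(b)

The set $\mathcal J$ is convex and compact in a finite-dimensional space. By Lemma 4 and the minimax theorem, there is a function $\chi(X)\in[-1,1]$ such that

$$\mathbb E[\chi f]\le\mathbb E[\chi p]-\gamma\qquad\text{for all }f\in\mathcal J.\tag{24}$$

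Fix a reduced network. In this section, $P$ and $P'$ denote the full-scale and reduced laws of the outputs alone. All estimates are uniform over reduced networks and over wirings satisfying (G1)–(G3).

*Step 1: choosing test neurons.* Fix an integer $M$. Draw $M$ neurons independently and uniformly from those in population $\alpha$ whose balls are trees. Say that *interference* occurs if two of their balls intersect, or if the set $S_i$ of one meets the ball of another.

By (G1) and (G3), interference has probability at most $M^2K^{O(1)}/N=o(1)$. Hence there is a deterministic set $\mathcal I$ of $M$ such neurons, with disjoint balls, for which interference has probability $o(1)$.

For $i\in\mathcal I$, put

$$Z_i=\chi\big((X_j)_{j\in\partial i}\big)\,\mathbf 1\{x_i=\pi\}.$$

Under $P$, these variables are independent with mean $\mathbb E[\chi p]$.

*Step 2: replacing only the test neurons.* Let $P_{\mathcal I}$ be the output law of the hybrid network in which the neurons of $\mathcal I$ follow their reduced rules and all others follow their full-scale rules. Condition on sets $S_i$, $i\in\mathcal I$, without interference. Condition also on all seeds outside the groups

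$$\{i\}\cup\bigcup_{j\in\partial i}U_j,\qquad i\in\mathcal I.$$

These sets $U_j$ contain no member of $\mathcal I$. The inputs $X_j$, $j\in\partial i$, therefore remain independent with the loop-free law.

Consider a neuron $l\in S_i$. Trace the dependence of $X_l$ backward along full-scale edges for at most $T-1$ steps, stopping whenever $i$ is reached. Such a path cannot meet another group, since $l$ would then lie in the ball of another test neuron. If it meets $U_j$ for some $j\in\partial i$, it connects $l$ to $U_j$ inside the ball of $i$ while avoiding $i$. In that case $l$ lies in the branch of $j$.

Each $l\in S_i$ thus gives access to at most one of the sets $U_j$, apart from the past of $i$ itself. By induction on time, $x_i$ is a function of its own seed and of the seeds in at most $k'K$ of these sets, selected by $S_i$.

It follows that the $Z_i$ are conditionally independent. Since the seeds in different sets $U_j$ are independent, the conditional probability of $x_i=\pi$ given $(X_j)_{j\in\partial i}$ belongs to $\mathcal J$. By (24), each $Z_i$ has conditional mean at most $\mathbb E[\chi p]-\gamma$.

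Let $\mathcal A$ be the event that the average of the $Z_i$ is at least $\mathbb E[\chi p]-\gamma/2$. Hoeffding's inequality gives

$$P(\mathcal A^c)\le e^{-M\gamma^2/8},\qquad P_{\mathcal I}(\mathcal A)\le e^{-M\gamma^2/8}+o(1).$$

Applying the Cauchy–Schwarz inequality on $\mathcal A$ and on its complement yields

$$\sum_x\sqrt{P(x)P_{\mathcal I}(x)}\le2e^{-M\gamma^2/16}+o(1).\tag{25}$$

*Step 3: the other neurons cannot repair the error.* By causality, a network produces the history $x$ exactly when each neuron, supplied with the other outputs in $x$, produces $x_i$. The seeds are independent, so the probability of $x$ is a product with one factor per neuron.

Let $P_{\mathcal I^c}$ be the law of the opposite hybrid, in which only the neurons outside $\mathcal I$ follow their reduced rules. Comparing factors gives

$$P(x)\,P'(x)=P_{\mathcal I}(x)\,P_{\mathcal I^c}(x).$$

Since $\min(P,P')\le(P^2P')^{1/3}$ and $P_{\mathcal I^c}$ sums to one, Hölder's inequality gives

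$$1-d_{\rm TV}(P,P')=\sum_x\min(P,P')\le\sum_x(PP_{\mathcal I})^{1/3}P_{\mathcal I^c}^{1/3}\le\Big(\sum_x\sqrt{PP_{\mathcal I}}\Big)^{2/3}.$$

Insert (25), let $K\to\infty$, and then let $M\to\infty$. ∎
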